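\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\SD}{\Sigma_{\mathcal{D}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\thRR}{\hat\theta_{\mathtt{RR}}}
\newcommand{\thobj}{\hat\theta_{\mathtt{obj}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Short Proofs for Label-Private Reward Estimation\\ with Preference Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
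\maketitle

\begin{abstract}
Reward models are often fitted to pairwise comparisons made by people, whose answers may need to stay private. For the linear Bradley--Terry--Luce (BTL) model with $d$ parameters and $n$ samples, Chowdhury, Zhou and Natarajan showed that label differential privacy adds estimation error of order $\frac{1}{e^\epsilon-1}\sqrt{d/n}$ in the local model and $\mathrm{poly}(d)/(\epsilon n)$ in the central model. We give a short, self-contained proof of their upper and lower bounds, for the same estimators and with explicit constants. All lower bounds come from one application of the divergence theorem to the bias of an estimator. All upper bounds come from one first-order optimality condition, and objective perturbation is private because it post-processes a Gaussian mechanism. The argument also strengthens the central lower bound, which then has the same dependence on $d$ as the upper bound for isotropic features and small $\delta$.
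\end{abstract}

\section{Introduction}

A common way to align a generative model is to show a person two responses, record which one is preferred, and fit a reward model to the answers. The prompts and responses are usually public, while the answers are personal. Label differential privacy (label DP) \cite{CH11} is designed for this situation.

\textbf{The cost of label privacy:} The main result of Chowdhury, Zhou and Natarajan \cite{CZN23} determines this cost for linear rewards under the BTL model. It has four parts: a lower bound in the local model (their Theorems 3.1 and 3.2), a matching upper bound for a de-biased randomized response estimator (Theorem 4.2), a lower bound in the central model (Theorem 5.1), and privacy and accuracy guarantees for objective perturbation (Theorems 5.2 and 5.3). Their proofs use a different set of tools for nearly every statement.

\textbf{Our contributions:} We prove all four parts from three short lemmas. Table~\ref{tab:tools} compares the two proofs.

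\noindent\textbf{(1)} We prove the local lower bound in every Euclidean norm at once. The semi-norm and $\ell_2$ bounds, with their private and non-private terms, follow from a single variance computation.\\
\textbf{(2)} We prove the local upper bound by projecting the label noise onto the column space of the design. The leading constant is $1$.\\
\textbf{(3)} We prove the central lower bound from the lemma used in (1). The result covers every design and every $(\epsilon,\delta)$. For small $\delta$ it closes the factor-$d$ gap left open in \cite[Remark 5.5]{CZN23}.\\
\textbf{(4)} We prove that objective perturbation is private without computing the law of its output. We bound its error without matrix concentration and without a lower bound on $n$.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.16\linewidth}p{0.46\linewidth}p{0.31\linewidth}@{}}
\toprule
Result & Proof in \cite{CZN23} & Proof here\\
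\midrule
Local lower bounds & Fano, Varshamov--Gilbert, Assouad, Pinsker, strong data processing for local DP & Lemma~\ref{lem:bias}, Cauchy--Schwarz\\[2pt]
Central lower bounds & Private Assouad and private Fano lemmas, maximal couplings, Pinsker & Lemma~\ref{lem:bias}, definition of DP\\[2pt]
Local upper bound & Gradient and Hessian computations, tail bound for general quadratic forms & Lemmas~\ref{lem:basic} and~\ref{lem:proj}\\[2pt]
Central privacy & Two nested approximations, smoothing, Jacobian formula for the output density & Gaussian mechanism, post-processing\\[2pt]
Central upper bound & Matrix Chernoff, tail bound for quadratic forms, Gaussian norm concentration & Lemmas~\ref{lem:basic} and~\ref{lem:proj}, bounded differences\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs. The three lemmas and the Gaussian mechanism guarantee are proved in full below.}
\label{tab:tools}
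\end{table}

\paragraph{Related work.} The devices we use have earlier sources, and our contribution is the short route through them. The closest precedent for the lower bounds is Lyu and Talwar \cite{LT24}, who use the divergence theorem in fingerprinting arguments for private query release. Those arguments are related to the score attack of Cai, Wang and Zhang \cite{CWZ23}. The closest precedent for the upper bounds is Zhou, Wu and Orabona \cite{ZWO25}, who write the de-biased loss as a logistic loss with shifted and rescaled labels. We adopt their form of the loss, and the local upper bound is the part where we save least over earlier work. Appendix~\ref{app:related} gives further credits.

\section{Preliminaries}

Sample $i\in\{1,\dots,n\}$ consists of a state $s_i$, two actions $a_i^0,a_i^1$ and a label $y_i\in\{0,1\}$. For a known feature map $\phi$ into $\Real^d$, put $x_i=\phi(s_i,a_i^1)-\phi(s_i,a_i^0)$. Given the features, the labels are independent, and under parameter $\theta$,
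\[
\Prb_\theta[y_i=1]=p_i:=\sigma(x_i^\top\theta),\qquad \sigma(u)=\frac1{1+e^{-u}} .
\]
The true parameter is $\theta^*$. Let $X$ be the matrix with rows $x_i^\top$, let $\SD=X^\top X/n$, and write $\norm{v}_M^2=v^\top Mv$. An unmarked norm is the $\ell_2$-norm. The features are treated as fixed unless Assumption~\ref{ass:cov} is invoked. As in \cite[Appendix B]{CZN23}, lower bounds concern the worst case over $\theta^*$.

\begin{assumption}[Boundedness]\label{ass:bound}
Let $H=\{\theta\in\Real^d:\mathbf 1^\top\theta=0\}$ and $\Theta_B=\{\theta\in H:\norm\theta\le B\}$. We have $\theta^*\in\Theta_B$, and $\norm{\phi}\le L$ everywhere.
\end{assumption}

This assumption is in force throughout. We take $d\ge2$, since otherwise $\Theta_B$ is a point. Note that $\norm{x_i}\le2L$, so
\[
\sigma'(x_i^\top\theta)\ge\gamma:=\frac1{2+e^{-2LB}+e^{2LB}}\qquad\text{for all }\theta\in\Theta_B .
\]

\begin{definition}[Central model]
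An estimator $\hat\theta$ is $(\epsilon,\delta)$-label DP if $\Prb[\hat\theta(y)\in A]\le e^\epsilon\,\Prb[\hat\theta(y')\in A]+\delta$ for all measurable $A$ and all label vectors $y,y'$ that differ in one entry.
\end{definition}

\begin{definition}[Local model]
An estimator is locally $\epsilon$-label DP if it sees each label only through an independent randomizer whose output laws $Q_0,Q_1$, on inputs $0,1$, satisfy $Q_0\le e^\epsilon Q_1$ and $Q_1\le e^\epsilon Q_0$.
\end{definition}

Randomized response (RR) \cite{War65} is such a randomizer. It reports $\widetilde y_i=y_i$ with probability $\sigma(\epsilon)$, and $\widetilde y_i=1-y_i$ otherwise. Thus
\begin{equation}\label{eq:q}
\Prb_\theta[\widetilde y_i=1]=q_i:=\frac{1-r}2+r\,p_i,\qquad\text{where } r:=2\sigma(\epsilon)-1=\frac{e^\epsilon-1}{e^\epsilon+1}.
\end{equation}
Setting $r=1$ in the formula for $q_i$ describes the raw labels.

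\textbf{Standard facts.} Beyond elementary calculus and probability, we use three textbook results.
\begin{itemize}
\item \emph{Divergence theorem.} Let $F$ be a smooth vector field on a ball of radius $R$ in a $k$-dimensional Euclidean space. The average of $\dv F$ over the ball is $k/R$ times the average of the outward normal component of $F$ over the boundary.
\item \emph{Hoeffding's lemma} \cite{Hoe63}. If $\xi$ has mean zero and lies in an interval of length $c$, then $\E e^{u\xi}\le e^{u^2c^2/8}$ for all real $u$.
\item \emph{Bounded differences} \cite{McD89}. If $W$ is a function of $n$ independent variables, and changing any one of them changes $W$ by at most $c$, then $\Prb[W>\E W+u]\le e^{-2u^2/(nc^2)}$ for all $u>0$.
\end{itemize}

Sections~\ref{sec:lower} and~\ref{sec:upper} treat the local model, and Section~\ref{sec:central} treats the central model. Complete proofs are in Appendices~\ref{app:lower}--\ref{app:central}.

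\section{Local Model: Lower Bound}\label{sec:lower}

One statement covers both norms of interest.

\begin{theorem}[Lower bound in any Euclidean norm]\label{thm:local-lower}
Let $\epsilon>0$, let $M$ be positive definite, and let $t>0$ satisfy $\tr(M^{-1}\SD)\le t$. Every locally $\epsilon$-label DP estimator obeys
\[
\sup_{\theta\in\Theta_B}\E_\theta\norm{\hat\theta-\theta}_M\ \ge\ \frac12\min\left\{B\sqrt{\lambda_{\min}(M)},\ \frac{d-1}{r\sqrt{nt}}\right\}.
\]
\end{theorem}

Take $(M,t)=(\SD+\lambda I,\,d)$ or $(M,t)=(I,\,4L^2)$. Jensen's inequality and $d-1\ge d/2$ give the following.

\begin{corollary}[Semi-norm and $\ell_2$-norm]\label{cor:local-lower}
For all $n$ and all $\lambda>0$, every such estimator obeys
\begin{align*}
\sup_{\theta\in\Theta_B}\E_\theta\norm{\hat\theta-\theta}^2_{\SD+\lambda I}&\ge\min\left\{\frac{B^2\lambda_{\min}(\SD+\lambda I)}4,\ \frac{d}{16\,r^2n}\right\},\\
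\sup_{\theta\in\Theta_B}\E_\theta\norm{\hat\theta-\theta}^2&\ge\min\left\{\frac{B^2}4,\ \frac{d^2}{64\,L^2r^2n}\right\}.
\end{align*}
\end{corollary}

For large $n$, each minimum equals its second entry. Since $r^{-2}\ge1+(e^\epsilon-1)^{-2}$, this gives Theorems 3.1 and 3.2 of \cite{CZN23}, including their non-private terms.

\textbf{Proof summary.} Confine the estimator to a ball of radius $R$ in $H$. The identity map of $H$ has divergence $d-1$. When $R$ is small, the map $\theta\mapsto\E_\theta\hat\theta$ has at most half that divergence. The difference of the two maps then has a large flux through the boundary, so the bias is at least $R/2$ somewhere. See Appendix~\ref{app:lower}.

\section{Local Model: Upper Bound}\label{sec:upper}

The estimator of \cite{CZN23} applies RR to each label and returns
\begin{equation}\label{eq:rr}
\thRR\in\argmin_{\theta\in\Theta_B}\ -\sum_{i=1}^n\log\hat p_{i,\widetilde y_i},\qquad
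\hat p_{i,1}=\frac{p_i^{\sigma(\epsilon)}}{(1-p_i)^{1-\sigma(\epsilon)}},\quad
\hat p_{i,0}=\frac{(1-p_i)^{\sigma(\epsilon)}}{p_i^{1-\sigma(\epsilon)}} .
\end{equation}
It is locally $\epsilon$-label DP by construction.

\begin{theorem}[Estimation error of $\thRR$]\label{thm:local-upper}
Let $\epsilon>0$ and $\alpha\in(0,1)$. With probability at least $1-\alpha$, simultaneously for all $\lambda\ge0$,
\[
\norm{\thRR-\theta^*}_{\SD+\lambda I}\le\frac1\gamma\cdot\frac{e^\epsilon+1}{e^\epsilon-1}\sqrt{\frac{d+\log(1/\alpha)}n}+2\sqrt\lambda\,B .
\]
\end{theorem}

This is Theorem 4.2 of \cite{CZN23} with $C=1$ and $C'=2$. The proof is in Appendix~\ref{app:upper}.

\textbf{Comparison with the lower bound.} Take $\lambda=d/(r^2B^2n)$. Then, for every $n$, Corollary~\ref{cor:local-lower} and Theorem~\ref{thm:local-upper} both give error of order $r^{-1}\sqrt{d/n}$, up to a factor $O(1/\gamma)$.

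\section{Central Model: Lower and Upper Bounds}\label{sec:central}

\subsection{Lower Bound}

\begin{theorem}[Lower bound in any Euclidean norm]\label{thm:central-lower}
Let $\epsilon,\delta\ge0$, not both zero. Let $M$ and $t$ be as in Theorem~\ref{thm:local-lower}, and let $\nu>0$ satisfy $\SD\preceq\nu M$. Every $(\epsilon,\delta)$-label DP estimator obeys
\[
\sup_{\theta\in\Theta_B}\E_\theta\norm{\hat\theta-\theta}_M\ge\frac12\min\left\{B\sqrt{\lambda_{\min}(M)},\ \max\left\{\frac{d-1}{\sqrt{nt}},\ \frac{d-1}{n(2\epsilon\sqrt\nu+\delta\sqrt t)}\right\}\right\}.
\]
\end{theorem}

The proof is in Appendix~\ref{proof:central-lower}. Taking $M=I$ and $\nu=t=\min\{4L^2,d\}$ gives the next bound.

\begin{corollary}[$\ell_2$-norm]\label{cor:central-lower}
If $\tr\SD\le d$, every such estimator obeys
\[
\sup_{\theta\in\Theta_B}\E_\theta\norm{\hat\theta-\theta}^2\ge\min\left\{\frac{B^2}4,\ \frac1{64}\max\left\{\frac{d^2}{nL^2},\ \frac d{n^2(\epsilon+\delta)^2}\right\}\right\}.
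\]
\end{corollary}

For large $n$ this is Theorem 5.1 of \cite{CZN23}. The privacy term is proved there for designs that repeat one vector with $\norm{x}_\infty\le1$, and these satisfy $\tr\SD\le d$. For an arbitrary design, the choice $\nu=t=4L^2$ gives the same inequality once $n\ge L^2/(d(\epsilon+\delta)^2)$, because the first term in the maximum is then the larger one.

The choice $(M,t,\nu)=(\SD+\lambda I,\,d,\,1)$ gives, for large $n$, squared semi-norm error
\[
\Omega\left(\frac dn+\frac{d^2}{n^2(\epsilon+\delta\sqrt d)^2}\right).
\]
The case $\delta=0$ is the semi-norm lower bound in \cite[Appendix D]{CZN23}.

\subsection{Algorithm and Upper Bound}

Following the objective perturbation method \cite{CMS11,KST12}, the central estimator of \cite{CZN23} fixes $\beta>0$, draws $w\sim\mathcal N(0,\tau^2I)$ independently of the data, and returns
\begin{equation}\label{eq:obj}
\thobj=\argmin_{\theta\in\Theta_B}\ \sum_{i=1}^n\Big[\log(1+e^{x_i^\top\theta})-y_i\,x_i^\top\theta\Big]+\frac\beta2\norm\theta^2+w^\top\theta .
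\end{equation}
The sum is the negative log-likelihood.

\begin{theorem}[Privacy]\label{thm:privacy}
Let $\epsilon>0$, $\delta\in(0,1)$ and $\tau=L\sqrt{8\log(2/\delta)+4\epsilon}\,/\epsilon$. Then $\thobj$ is $(\epsilon,\delta)$-label DP.
\end{theorem}

An $\ell_2$ error bound requires the features to cover all directions.

\begin{assumption}[Coverage]\label{ass:cov}
The pairs $(x_i,y_i)$ are independent, and $\Sigma:=\E\,\SD\succeq\kappa I$ for some $\kappa>0$.
\end{assumption}

This includes the i.i.d.\ setting of \cite{CZN23}, as well as fixed designs with $\SD\succeq\kappa I$.

\begin{theorem}[Estimation error of $\thobj$]\label{thm:central-upper}
Under Assumption~\ref{ass:cov}, for every $n$ and every $\alpha\in(0,1)$, with probability at least $1-\alpha$,
\[
\norm{\thobj-\theta^*}\le\frac1{\gamma\kappa}\left(8L\sqrt{\frac{\log(2/\alpha)}n}+\frac{2\tau\sqrt{d+\log(2/\alpha)}}n+\frac{\beta B}n\right).
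\]
\end{theorem}

The proofs are in Appendices~\ref{proof:privacy} and~\ref{proof:central-upper}. For any $\beta\le L\sqrt n/B$, the last term is absorbed by the first, and we obtain Theorems 5.2 and 5.3 of \cite{CZN23}.

\begin{remark}
Theorem 5.3 of \cite{CZN23} is displayed with $\log(1/\alpha)$ in the first term. Its proof gives $1+\log(1/\alpha)$, which has the same order as our $\log(2/\alpha)$. That proof also takes $\beta=\sqrt n/B$, which lies in the range above when $L\ge1$, and it uses $n\ge8L^2\log(d/\alpha)/\kappa$, which we do not need.
\end{remark}

\textbf{Comparison with the lower bound.} Consider a fixed design with $\SD=\kappa I$ and $\kappa=\Theta(L^2/d)$. Let $\epsilon\le1$ and $0<\delta\le\epsilon/\sqrt d$. Theorem~\ref{thm:central-lower} with $(M,t,\nu)=(I,d\kappa,\kappa)$ shows that the $\ell_2$ error is at least of order
\[
\frac d{L\sqrt n}+\frac{d^{3/2}}{L\,n\epsilon},
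\]
provided this quantity is at most $B$. Theorems~\ref{thm:privacy} and~\ref{thm:central-upper} attain it up to a factor $O(\gamma^{-1}\sqrt{\log(2/\delta)})$. In this regime, the extra factor $d$ in \cite[Remark 5.5]{CZN23} therefore came from the lower bound.

\section{Concluding Remarks}

Two features of the problem keep the proofs short. Each protected value is a single bit, so every local randomizer reduces to RR. The loss is affine in the labels, so both private estimators are logistic fits with a perturbed linear term.

We have not revisited the supplementary results of \cite{CZN23} on the uncorrected MLE, stochastic gradient descent, other preference models, the central semi-norm upper bound, or private features. As in that paper, a factor $1/\gamma$ separates the upper and lower bounds.

\begin{thebibliography}{CGK+26}\small

\bibitem[BC\"O20]{BCO20} L.~P. Barnes, W.-N. Chen and A.~\"Ozg\"ur. Fisher information under local differential privacy. arXiv:2005.10783, 2020.

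\bibitem[BL91]{BL91} L.~D. Brown and M.~G. Low. Information inequality bounds on the minimax risk (with an application to nonparametric regression). \emph{Ann. Statist.} 19:329--337, 1991.

\bibitem[CGK+26]{CGK26} L.~Chua, B.~Ghazi, R.~Kumar, P.~Manurangsi, Z.~Sun and C.~Zhang. Convex optimization with local label differential privacy: tight bounds in all privacy regimes. arXiv:2605.10200, 2026.

\bibitem[CH11]{CH11} K.~Chaudhuri and D.~Hsu. Sample complexity bounds for differentially private learning. \emph{COLT}, 2011.

\bibitem[CMS11]{CMS11} K.~Chaudhuri, C.~Monteleoni and A.~D. Sarwate. Differentially private empirical risk minimization. \emph{JMLR} 12, 2011.

\bibitem[CS26]{CS26} Y.~H. Cho and W.~W. Sun. Privacy-preserving reinforcement learning from human feedback via decoupled reward modeling. arXiv:2603.22563, 2026.

\bibitem[CWZ23]{CWZ23} T.~T. Cai, Y.~Wang and L.~Zhang. Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152, 2023.

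\bibitem[CZN23]{CZN23} S.~R. Chowdhury, X.~Zhou and N.~Natarajan. Differentially private reward estimation with preference feedback. arXiv:2310.19733, 2023.

\bibitem[HKZ12]{HKZ12} D.~Hsu, S.~M. Kakade and T.~Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.} 17, 2012.

\bibitem[HL51]{HL51} J.~L. Hodges and E.~L. Lehmann. Some applications of the Cram\'er--Rao inequality. \emph{Proc. Second Berkeley Symposium}, 1951.

\bibitem[Hoe63]{Hoe63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{JASA} 58, 1963.

\bibitem[KMS22]{KMS22} G.~Kamath, A.~Mouzakis and V.~Singhal. New lower bounds for private estimation and a generalized fingerprinting lemma. arXiv:2205.08532, 2022.

\bibitem[KOV15]{KOV15} P.~Kairouz, S.~Oh and P.~Viswanath. The composition theorem for differential privacy. \emph{ICML}, 2015.

\bibitem[KST12]{KST12} D.~Kifer, A.~Smith and A.~Thakurta. Private convex empirical risk minimization and high-dimensional regression. \emph{COLT}, 2012.

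\bibitem[LT24]{LT24} X.~Lyu and K.~Talwar. Fingerprinting codes meet geometry: improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396, 2024.

\bibitem[McD89]{McD89} C.~McDiarmid. On the method of bounded differences. \emph{Surveys in Combinatorics}, 1989.

\bibitem[NDRT13]{NDRT13} N.~Natarajan, I.~S. Dhillon, P.~Ravikumar and A.~Tewari. Learning with noisy labels. \emph{NeurIPS}, 2013.

\bibitem[PH24]{PH24} V.~S. Portella and N.~Harvey. Lower bounds for private estimation of Gaussian covariance matrices under all reasonable parameter regimes. arXiv:2404.17714, 2024.

\bibitem[PNNC16]{PNNC16} G.~Patrini, F.~Nielsen, R.~Nock and M.~Carioni. Loss factorization, weakly supervised learning and label noise robustness. arXiv:1602.02450, 2016.

\bibitem[SBB+15]{SBB15} N.~Shah, S.~Balakrishnan, J.~Bradley, A.~Parekh, K.~Ramchandran and M.~Wainwright. Estimation from pairwise comparisons: sharp minimax bounds with topology dependence. \emph{AISTATS}, 2015.

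\bibitem[War65]{War65} S.~L. Warner. Randomized response: a survey technique for eliminating evasive answer bias. \emph{JASA} 60, 1965.

\bibitem[ZJJ23]{ZJJ23} B.~Zhu, J.~Jiao and M.~I. Jordan. Principled reinforcement learning with human feedback from pairwise or $K$-wise comparisons. arXiv:2301.11270, 2023.

\bibitem[ZWO25]{ZWO25} X.~Zhou, Y.~Wu and F.~Orabona. A unified theoretical analysis of private and robust offline alignment: from RLHF to DPO. \emph{ICML}, 2025. arXiv:2505.15694.

\end{thebibliography}

\appendix

\section{Additional Related Work}\label{app:related}

\paragraph{Lower bounds.} Bounding minimax risk through the derivative of the bias goes back to Hodges and Lehmann \cite{HL51}; see also \cite{BL91}. The identity between the divergence of an estimator's mean and its correlation with the score underlies \cite{KMS22,CWZ23}. It is combined with Stokes' theorem in \cite{PH24,LT24}, and Lemma~\ref{lem:bias} adapts the template of \cite[Section 2]{LT24} to parameter estimation. Inequality~\eqref{eq:one-label} is a one-bit form of the privacy step in these papers. Because we confine the estimator to a ball whose radius is comparable to the target error, we need no tail estimates and no restriction on $\delta$.

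In the local model, Barnes, Chen and \"Ozg\"ur \cite{BCO20} derive lower bounds from Fisher information and the van Trees inequality. Lemma~\ref{lem:bias} takes the place of that inequality here. The simulation of a private randomizer from RR is due to Kairouz, Oh and Viswanath \cite{KOV15}.

\paragraph{Upper bounds.} Comparing curvature with gradient noise is the standard way to analyze BTL estimators \cite{SBB15,ZJJ23,CZN23}, and projecting the noise is familiar from least squares. Unbiased losses for flipped labels appear in \cite{NDRT13}. Patrini et al.\ \cite{PNNC16} emphasize that the logistic loss depends on the labels through one vector, and adding noise to such a statistic is a standard route to privacy. The proof of Lemma~\ref{lem:proj} is the Gaussian averaging argument of \cite{HKZ12}, which reduces to one line for a projection. The Gaussian mechanism calculation in Appendix~\ref{proof:privacy} is the usual one.

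Recent work on neighboring questions includes convex optimization under local label DP \cite{CGK26} and policy learning from a private reward model \cite{CS26}.

\section{Additional Details on Section~\ref{sec:lower}}\label{app:lower}

The following setup serves both privacy models. Fix $0<R\le B\sqrt{\lambda_{\min}(M)}$ and let
\[
K=\{\theta\in H:\norm\theta_M\le R\}\subseteq\Theta_B .
\]
Projecting an estimator onto the convex set $K$ in the norm $\norm\cdot_M$ preserves privacy and does not increase its distance to any $\theta\in K$. So it suffices to consider estimators with values in $K$.

Let $z_1,\dots,z_n$ be independent bits with means $q_i=\frac{1-r}2+rp_i$, where $0<r\le1$. Since $\nabla_\theta q_i=rp_i(1-p_i)x_i$, their score is
\begin{equation}\label{eq:score}
S:=\nabla_\theta\log\Prb_\theta(z)=\sum_{i=1}^n\frac{r\,p_i(1-p_i)}{q_i(1-q_i)}\,(z_i-q_i)\,x_i .
\end{equation}

\begin{lemma}\label{lem:bias}
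Let $\hat\theta$ be a possibly randomized function of $z$ with values in $K$. If $\E_\theta[S^\top\hat\theta]\le(d-1)/2$ for all $\theta\in K$, then $\E_\theta\norm{\hat\theta-\theta}_M\ge R/2$ for some $\theta\in K$.
\end{lemma}

\begin{proof}
The mean $\mu(\theta)=\E_\theta\hat\theta=\sum_z\Prb_\theta(z)\,\E[\hat\theta\mid z]$ is a finite sum, so it is a smooth map from $H$ to $H$. Its derivative is $v\mapsto\E_\theta[\hat\theta\,S^\top v]$, whose trace is $\dv\mu=\E_\theta[S^\top\hat\theta]$. Hence the field $\theta-\mu(\theta)$ has divergence at least $(d-1)/2$ on $K$.

Now $K$ is a ball of radius $R$ in the $(d-1)$-dimensional Euclidean space $(H,\norm\cdot_M)$. By the divergence theorem, the outward normal component of this field averages at least $R/2$ over the boundary. At some boundary point, therefore,
\[
R/2\le\norm{\theta-\mu(\theta)}_M\le\E_\theta\norm{\hat\theta-\theta}_M . \qedhere
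\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local-lower}}

\textbf{Step 1: Reduction to RR.} Let $Q_0,Q_1$ be the output laws of one randomizer. Privacy implies that $Q_b'=(e^\epsilon Q_b-Q_{1-b})/(e^\epsilon-1)$ is a probability measure for $b=0,1$. Expanding shows that
\[
Q_b=\sigma(\epsilon)\,Q_b'+(1-\sigma(\epsilon))\,Q_{1-b}' .
\]
So the randomizer can be simulated by running RR to get $\widetilde y_i$ and then sampling from $Q'_{\widetilde y_i}$. We may thus regard $\hat\theta$ as a randomized function of $z=\widetilde y$.

\textbf{Step 2: Variance of the score.} The summands in \eqref{eq:score} are independent and centered. Also $p_i(1-p_i)\le q_i(1-q_i)\le\frac14$, because $q_i$ lies between $p_i$ and $\frac12$. Therefore
\[
\E_\theta\norm S_{M^{-1}}^2=\sum_{i=1}^n\frac{r^2p_i^2(1-p_i)^2}{q_i(1-q_i)}\norm{x_i}_{M^{-1}}^2\le\frac{r^2}4\,n\tr(M^{-1}\SD)\le\frac{r^2nt}4 .
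\]
Since $\norm{\hat\theta}_M\le R$, Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\E_\theta[S^\top\hat\theta]\le\tfrac12\,R\,r\sqrt{nt}.
\end{equation}
Lemma~\ref{lem:bias} now applies with $R=\min\{B\sqrt{\lambda_{\min}(M)},\,(d-1)/(r\sqrt{nt})\}$. \qed

\begin{remark}[Sample size]
For $M=\SD+\lambda I$, the proof in \cite{CZN23} expresses ``large $n$'' through $\tr M^{-1}$. Our proof also gives that form, because it works with any $k$-dimensional subspace of $H$ in place of $H$, and with $k$ in place of $d-1$. More than half of the eigenvalues of $M$ are at least $d/(2\tr M^{-1})$. The span of their eigenvectors meets $H$ in dimension $k\ge\lfloor d/2\rfloor\ge d/3$. On this subspace we may take $R=k/(r\sqrt{nd})$ once $n\ge2\tr(M^{-1})/(rB)^2$, and the squared error is then at least $d/(36r^2n)$.
\end{remark}

\section{Additional Details on Section~\ref{sec:upper}}\label{app:upper}

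The next two lemmas serve both estimators.

\begin{lemma}\label{lem:basic}
Let $u_1,\dots,u_n\in\Real$, $\beta\ge0$ and $w\in\Real^d$. Suppose $\hat\theta$ minimizes
\[
\sum_{i=1}^n\Big[\log(1+e^{x_i^\top\theta})-u_i\,x_i^\top\theta\Big]+\frac\beta2\norm\theta^2+w^\top\theta
\]
over $\Theta_B$. Put $\Delta=\hat\theta-\theta^*$ and $\xi_i=u_i-\sigma(x_i^\top\theta^*)$. Then
\[
\gamma\norm{X\Delta}^2\le\xi^\top X\Delta-(\beta\hat\theta+w)^\top\Delta .
\]
\end{lemma}

\begin{proof}
The derivative of the objective at $\hat\theta$ in the feasible direction $-\Delta$ is nonnegative. This says that
\[
\sum_{i=1}^n\big(\sigma(x_i^\top\hat\theta)-\sigma(x_i^\top\theta^*)\big)\,x_i^\top\Delta\le\xi^\top X\Delta-(\beta\hat\theta+w)^\top\Delta .
\]
By the mean value theorem, the $i$th term on the left is at least $\gamma(x_i^\top\Delta)^2$.
\end{proof}

\begin{lemma}\label{lem:proj}
Let $c>0$, and let the random vector $\xi$ satisfy $\E e^{v^\top\xi}\le e^{c^2\norm v^2/2}$ for all $v$. Let $P$ be an orthogonal projection of rank at most $d$. Then $\norm{P\xi}\le2c\sqrt{d+\log(1/\alpha)}$ with probability at least $1-\alpha$.
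\end{lemma}

\begin{proof}
Let $g$ be an independent standard Gaussian vector. Integrating the middle expression below first over $g$, or first over $\xi$, gives
\[
\E\,e^{\norm{P\xi}^2/(4c^2)}=\E\,e^{g^\top P\xi/(\sqrt2\,c)}\le\E\,e^{\norm{Pg}^2/4}.
\]
The right side equals $2^{\operatorname{rank}(P)/2}\le e^d$. Apply Markov's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local-upper}}

Substitute $\log(1-p_i)=-\log(1+e^{x_i^\top\theta})$ and $\log p_i=x_i^\top\theta+\log(1-p_i)$ into \eqref{eq:rr}. For either value of $\widetilde y_i$, this gives the form used in \cite{ZWO25}:
\[
-\log\hat p_{i,\widetilde y_i}=r\Big[\log(1+e^{x_i^\top\theta})-u_i\,x_i^\top\theta\Big],\qquad u_i=\frac1r\Big(\widetilde y_i-\frac{1-r}2\Big).
\]
So Lemma~\ref{lem:basic} applies with $\beta=0$ and $w=0$. If $P$ is the orthogonal projection onto the column space of $X$, then
\[
\gamma\norm{X\Delta}^2\le\xi^\top X\Delta\le\norm{P\xi}\,\norm{X\Delta},\qquad\text{so}\qquad\norm\Delta_{\SD}\le\frac{\norm{P\xi}}{\gamma\sqrt n}.
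\]
The $\xi_i$ are independent, they are centered by \eqref{eq:q}, and each lies in an interval of length $1/r$. By Hoeffding's lemma, Lemma~\ref{lem:proj} applies with $c=1/(2r)$. Thus $\norm{P\xi}\le r^{-1}\sqrt{d+\log(1/\alpha)}$ with probability at least $1-\alpha$. Finally, $\norm\Delta\le2B$ gives $\norm\Delta_{\SD+\lambda I}\le\norm\Delta_{\SD}+2\sqrt\lambda\,B$. \qed

\section{Additional Details on Section~\ref{sec:central}}\label{app:central}

\subsection{Proof of Theorem~\ref{thm:central-lower}}\label{proof:central-lower}

Use the setup of Appendix~\ref{app:lower} with $r=1$ and $z=y$, so that $S=\sum_i(y_i-p_i)x_i$. Fix $\theta\in K$ and an index $i$. Let $P_b$ be the law of $\hat\theta$ given $y_i=b$. The other labels are independent of $y_i$, so averaging the privacy inequality over them gives $P_b(A)\le e^\epsilon P_{1-b}(A)+\delta$. Multiplying by $e^{-\epsilon}$, which lies in $[1-\epsilon,1]$, yields
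\[
P_b(A)-P_{1-b}(A)\le\epsilon P_b(A)+\delta\qquad(b=0,1).
\]
Since $p_i(1-p_i)P_b(A)\le\Prb_\theta[\hat\theta\in A]$ for both values of $b$,
\[
\big|\E_\theta[(y_i-p_i)\mathbf 1\{\hat\theta\in A\}]\big|=p_i(1-p_i)\,|P_1(A)-P_0(A)|\le\epsilon\,\Prb_\theta[\hat\theta\in A]+\frac\delta4 .
\]
Apply this to the events $\{x_i^\top\hat\theta>u\}$ and $\{x_i^\top\hat\theta<-u\}$, and integrate over $0\le u\le R\norm{x_i}_{M^{-1}}$. This interval contains every value of $|x_i^\top\hat\theta|$, so
\begin{equation}\label{eq:one-label}
\E_\theta[(y_i-p_i)\,x_i^\top\hat\theta]\le\epsilon\,\E_\theta|x_i^\top\hat\theta|+\frac\delta2\,R\,\norm{x_i}_{M^{-1}} .
\end{equation}
By Cauchy--Schwarz, $\sum_i|x_i^\top\hat\theta|\le n\norm{\hat\theta}_{\SD}\le nR\sqrt\nu$ and $\sum_i\norm{x_i}_{M^{-1}}\le n\sqrt t$. Sum \eqref{eq:one-label} over $i$, and recall that \eqref{eq:cs} also holds with $r=1$. Together these give
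\[
\E_\theta[S^\top\hat\theta]\le\tfrac12RJ,\qquad J:=\min\big\{\sqrt{nt},\ n(2\epsilon\sqrt\nu+\delta\sqrt t)\big\}.
\]
Lemma~\ref{lem:bias} now applies with $R=\min\{B\sqrt{\lambda_{\min}(M)},\,(d-1)/J\}$. \qed

\subsection{Proof of Theorem~\ref{thm:privacy}}\label{proof:privacy}

The labels and the noise enter \eqref{eq:obj} only through the vector
\[
T=\sum_{i=1}^ny_ix_i-w .
\]
So $\thobj$ is a function of $T$ and the public features, and it suffices to show that $T$ is private.

Changing $y_j$ shifts the Gaussian vector $T$ by $\pm x_j$. We may assume $x_j\ne0$. Put $h=\norm{x_j}/\tau$. The choice of $\tau$ gives $\epsilon^2/h^2\ge2\log(2/\delta)+\epsilon$, and in particular $h^2\le\epsilon$. Under the first of the two laws of $T$, the logarithm of its density ratio to the second is $\mathcal N(h^2/2,h^2)$. It therefore exceeds $\epsilon$ with probability at most
\[
\exp\Big(-\frac12\Big(\frac\epsilon h-\frac h2\Big)^2\Big)\le\exp\Big(-\frac{\epsilon^2}{2h^2}+\frac\epsilon2\Big)\le\frac\delta2 .
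\]
Outside this event the density ratio is at most $e^\epsilon$, which proves the privacy inequality. \qed

\subsection{Proof of Theorem~\ref{thm:central-upper}}\label{proof:central-upper}

Apply Lemma~\ref{lem:basic} with $u_i=y_i$. Separately, use coverage and $\norm\Delta\le2B$. With $\norm\cdot_F$ denoting the Frobenius norm, we obtain
\[
\gamma\norm\Delta_{\SD}^2\le\frac{\norm{X^\top\xi}+\norm w+\beta B}n\,\norm\Delta,\qquad
\kappa\norm\Delta^2\le\norm\Delta_{\SD}^2+2B\,\norm{\SD-\Sigma}_F\,\norm\Delta .
\]
Since $1/\gamma\ge4+4L^2B^2\ge8LB$, we have $2\gamma B\le1/(4L)$. The two inequalities therefore combine to
\begin{equation}\label{eq:W}
\gamma\kappa\norm\Delta\le W+\frac{\norm w+\beta B}n,\qquad
W:=\Big\lVert\frac1n\sum_{i=1}^n\xi_ix_i\Big\rVert+\frac{\norm{\SD-\Sigma}_F}{4L}.
\end{equation}
Each term of $W$ is the distance of an average of independent vectors from its mean. The vectors $\xi_ix_i$ have norm at most $2L$, and the matrices $x_ix_i^\top/(4L)$ have Frobenius norm at most $L$. Variances add, so $\E W\le3L/\sqrt n$. Replacing one sample changes $W$ by at most $6L/n$. By bounded differences, with probability at least $1-\alpha/2$,
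\[
W\le\frac{3L}{\sqrt n}\Big(1+\sqrt{2\log(2/\alpha)}\Big)\le8L\sqrt{\frac{\log(2/\alpha)}n}.
\]
Lemma~\ref{lem:proj}, with $P=I$ and $c=\tau$, gives $\norm w\le2\tau\sqrt{d+\log(2/\alpha)}$ with probability at least $1-\alpha/2$. Substitute both bounds into \eqref{eq:W}. \qed

\begin{remark}[$\ell_2$ error in the local model]
The same proof applies to $\thRR$, with $\beta=0$, $w=0$ and $|\xi_i|\le1/r$. Under Assumption~\ref{ass:cov} it gives, with probability at least $1-\alpha$,
\[
\norm{\thRR-\theta^*}\le\frac{8L}{r\gamma\kappa}\sqrt{\frac{\log(2/\alpha)}n}.
\]
This rate appears in \cite{ZWO25} under a lower bound on $n$. When $\kappa=\Theta(L^2/d)$ and $n$ is large, it matches the $\ell_2$ bound of Corollary~\ref{cor:local-lower} up to a factor $O(1/\gamma)$.
\end{remark}

\end{document}
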